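# The Number of Interpolated Samples in Structured Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile regression fit passes exactly through some of the samples. Without constraints, their number is the number of covariates. We ask for its distribution when the parameter is restricted to a convex set containing the truth. For Gaussian designs, we show that it is stochastically dominated by the intrinsic volume random variable of the tangent cone. This holds for every sample size, every quantile and every independent noise with a density. The bound is an equality for all closed convex cones, and for any other set it is attained as the noise vanishes. The proof gives a comparison for every convex loss, including a bound on the support size of the constrained Lasso. We also show that the worst-case count over the error set, previously claimed to be $O(s\log p)$ for sparse vectors, can be as large as $n^{2/3}(s\log p)^{1/3}$. The claimed order does hold at the regularized estimator itself, for any norm and subGaussian design, whenever the usual error bound holds.

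## 1 Introduction

Let $y=X\theta^*+\omega$, where $X\in\mathbb R^{n\times p}$ has rows $x_i$ and $\theta^*$ is structured. For $\tau\in(0,1)$, let $\rho_\tau(t)=(\tau-\mathbb I(t\le0))t$. Given a closed convex set $\Theta\ni\theta^*$, such as a norm ball, consider

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{i=1}^n\rho_\tau(y_i-\langle x_i,\theta\rangle),\qquad \nu=\big|\{i:y_i=\langle x_i,\hat\theta\rangle\}\big|.\tag{1}$$

Sivakumar & Banerjee (2017) singled out the number of interpolated samples (NIPS) as the quantity that governs structured quantile regression. They defined it as a supremum over an error set and argued that it has the order of a squared Gaussian width. We ask instead for the *law* of the number $\nu$ that the estimator realizes.

This count estimates the degrees of freedom of the fit (Li & Zhu, 2008), and interpolation controls the excess coverage of conformal methods built on quantile regression (Gibbs et al., 2025). For the $l_1$ penalty it equals the support size, which Belloni & Chernozhukov (2011) bound by $O(s)$ for $s$-sparse $\theta^*$, under density, eigenvalue and growth conditions. For the squared loss, the support size of the Lasso is well understood when $n$ and $p$ are proportional (Miolane & Montanari, 2021; Bellec, 2025). These results are tied to the $l_1$ norm.

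Two results for general constraints are closest to ours. First, when a Gaussian vector is projected onto a polytope containing its mean, the *expected* dimension of the selected face is at most the statistical dimension of the tangent cone. This follows from Stein's formula (Meyer & Woodroofe, 2000) and the risk bound of Oymak & Hassibi (2016). Second, the expected intrinsic volumes of a Gaussian image of a *cone* are known (Amelunxen et al., 2020; Götze et al., 2019). In particular, so is the probability that a cone can interpolate all $n$ samples.

Our main result is the inequality

$$P(\nu\ge k)\le P(V_T\ge k)\quad\text{for all }k,$$

where $T$ is the tangent cone of $\Theta$ at $\theta^*$ and $V_T$ is its intrinsic volume random variable. The right side does not involve $n$, $\tau$ or the noise, and for $k\le n$ it cannot be improved for any $\Theta$ and $\theta^*$. To our knowledge, no such comparison was known even for the face dimension of least squares. We also show that the supremum over the error set behaves very differently from $\nu$, and we give a replacement for the bound claimed for it.

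Section 2 fixes notation. Section 3 gives the law of $\nu$ and the comparison. Section 4 treats the supremum and the regularized estimator, and Section 5 concludes. The proofs are in the appendices.

## 2 Background and Preliminaries

**Problem formulation:** Put $K=\Theta-\theta^*$ and $\rho(r)=\sum_i\rho_\tau(r_i)$. The error $\Delta=\hat\theta-\theta^*$ minimizes $\rho(\omega-Xh)$ over $h\in K$, and we write $\nu(K)$ for its count. The tangent cone $T$ is the closed cone generated by $K$. Except in Section 4.2, we assume the following.

**(G)** The entries of $X$ are independent $N(0,1)$. The vector $\omega$ is independent of $X$ and has a density on $\mathbb R^n$.

The noise coordinates may be dependent, heavy tailed and uncentered. Rows with an invertible covariance $\Sigma$ are covered by replacing $K$ with $\Sigma^{1/2}K$. Lemma A.2 shows that $\nu$ is almost surely well defined.

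**Faces:** For a face $F$ of a polyhedron, $\operatorname{ri}F$ is its relative interior, $L_F$ is the linear space parallel to it, and $N_F$ is its normal cone. The cone $N_F$ has full dimension in $L_F^\perp$, and its faces are the cones $N_G$ with $G\supseteq F$. We write $P_L$ for the orthogonal projection onto $L$ and $|\cdot|$ for the Euclidean norm.

**Intrinsic volumes:** For a polyhedral cone $C$, project a standard Gaussian vector onto $C$. Let $V_C$ be the dimension of the face whose relative interior contains the projection. Equivalently,

$$P(V_C=k)=\sum_{\dim F=k}\beta(F)\beta(N_F),\tag{2}$$

where $\beta$ is the Gaussian measure of a cone within its span. This law extends to all closed convex cones by continuity in the conic Hausdorff metric. Its mean $\delta(C)$ is the statistical dimension (Amelunxen et al., 2014). McCoy & Tropp (2014, Theorem 4.8) prove that

$$E\,t^{V_C}\le\exp\big(\delta(C)(t^2-1)/2\big),\qquad t>0.\tag{3}$$

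**Gaussian width and error set:** Let $w(A)=E\sup_{h\in A}\langle g,h\rangle$ with $g\sim N(0,I_p)$. For a norm $R$ with unit ball $\Omega_R$, the error set and the compatibility constant are

$$\mathcal C=\{h:R(\theta^*+h)\le R(\theta^*)+R(h)/2\},\qquad\Psi=\sup_{h\in\mathcal C\setminus\{0\}}R(h)/|h|.$$

If $\Theta=\{\theta:R(\theta)\le R(\theta^*)\}$ and $\theta^*\neq0$, then $K\subseteq\mathcal C$, and Amelunxen et al. (2014) give

$$\delta(T)\le w^2(T\cap S^{p-1})+1,\qquad\delta(T)\le\inf_{t\ge0}E\operatorname{dist}^2(g,t\,\partial R(\theta^*)).\tag{4}$$

## 3 The Law of the Number of Interpolated Samples

### 3.1 Cones

On a $k$-dimensional face, the estimator has $k$ free parameters and spends them on $k$ samples. This suggests a link with (2) for polyhedral cones. For curved cones, intrinsic volumes are no longer probabilities of face dimensions. They are still probabilities of interpolation counts.

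**Theorem 3.1** *Assume (G), and let $K$ be any closed convex cone. Then $\nu$ has the law of $\min(V_K,n)$. For $k<n$ with $P(V_K=k)>0$, the conditional law of $(\omega,X\Delta,|\Delta|)$ given $\nu=k$ is its law in unconstrained quantile regression with $k$ standard Gaussian covariates.*

For the orthant, $\nu$ is Binomial$(p,1/2)$ capped at $n$. For the monotone cone, it has the law of the number of cycles of a uniform permutation of $p$ objects, capped at $n$.

The second assertion says that cone-constrained quantile regression is a mixture of ordinary quantile regressions, with an *observed* mixing variable. To test $\theta^*=0$ against a conic alternative exactly, one can therefore compare the attained loss with the losses from regressing $y$ on $\nu$ fresh Gaussian columns. Conditioning on a face dimension is classical for polyhedral cones (Wollan & Dykstra, 1986). Here the cone is arbitrary.

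### 3.2 General Convex Constraints

If $K$ is not a cone, the estimator can reach faces far from $\theta^*$, which the tangent cone does not describe. The tangent cone still controls every tail probability.

**Theorem 3.2** *Assume (G), and let $K\ni0$ be closed and convex. Then*

$$P(\nu\ge k)\le P(V_T\ge k)\quad\text{for all }k.\tag{5}$$

*If $\omega$ is replaced by $\omega/m$, the law of $\nu$ converges to that of $\min(V_T,n)$ as $m\to\infty$.*

By Theorem 3.1 with $n=k$, the right side of (5) is the probability that $T$ can interpolate $k$ samples *fixed in advance*. The estimator chooses among $\binom nk$ subsets, yet this choice costs nothing in the bound.

Theorem 3.2 follows from a statement about arbitrary losses.

**Theorem 3.3** *Let $X$ be standard Gaussian, let $\ell:\mathbb R^n\to\mathbb R$ be convex, and let $K\ni0$ be a polytope. Let $D$ be the least dimension of a face containing a minimizer of $\ell(Xh)$ over $K$. Then $P(D\ge k)\le P(V_T\ge k)$ for all $k$.*

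The proof adds a ridge penalty and lowers it from infinity to zero. At the start, the face dimension has the law of $V_T$. It then moves both up and down. We write the expected net number of moves from $k$ to $k-1$ as a flux through the boundaries of normal cones. The sign of this flux follows from the inequality $\langle h,v\rangle\ge0$, which holds for every outer normal $v$ at $h$ because $0\in K$.

**Corollary 1** *In Theorem 3.2, with $\delta=\delta(T)$ and $t>0$,*

$$E\nu\le\delta,\qquad P\big(\nu>\delta+2\sqrt{\delta t}+2t/3\big)\le e^{-t}.$$

In the next two corollaries, $\Theta$ is the norm ball of radius $R(\theta^*)>0$. By (4), $E\nu\le w^2(T\cap S^{p-1})+1$ for every such ball.

**Corollary 2** *For the $l_1$ norm and $s$-sparse $\theta^*$, we have $E\nu\le2s\log(ep/s)$. If the quantile loss is replaced by any finite convex function of the residual vector, the sparsest minimizer has expected support size at most $2s\log(ep/s)+1$.*

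This covers the constrained Lasso at every sample size and noise level.

**Corollary 3** *For the $l_1/l_2$ norm with $N$ disjoint groups of size $l$, of which $s$ are active, we have $E\nu\le s(3l+2)+4s\log(N/s)$.*

## 4 The Error Set and the Regularized Estimator

### 4.1 The Supremum over the Error Set

Let $\bar\nu(A)=\sup_{h\in A}|\{i:\omega_i=\langle x_i,h\rangle\}|$. Theorem 3.1 of Sivakumar & Banerjee (2017) asserts that $\bar\nu(\mathcal C)=O(\Psi^2w^2(\Omega_R))$, which is $O(s\log p)$ for the $l_1$ norm. A supremum, however, can select the samples with the smallest residuals, and these are cheap to interpolate. The same mechanism gives lower bounds for random hyperplane tessellations (Dirksen et al., 2022).

**Theorem 4.1** *Assume (G).*

*(a) For every closed convex cone $T$ and integer $m\ge1$,*

$$P(\bar\nu(T)\ge m)\le\big(e^3n^2\delta(T)/m^3\big)^{m/2}.$$

*(b) Let $\omega\sim N(0,\sigma^2I)$, and let $\theta^*$ have $s\ge1$ nonzero entries, each of magnitude at least $\sigma/\sqrt s$. Let $\Theta$ be the $l_1$ ball of radius $\|\theta^*\|_1$. Suppose $p\ge4n$ and $s\log(p/n)\le n$. For an absolute constant $c>0$ and $m=\lfloor cn^{2/3}(s\log(p/n))^{1/3}\rfloor$,*

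$$P(\bar\nu(K)\ge m)\ge1-2e^{-m/100}.$$

When also $p\ge n^2$, the two bounds match, and $\bar\nu(K)$ has order $n^{2/3}(s\log p)^{1/3}$. Since $K\subseteq\mathcal C$, taking $s$ fixed and $p=n^2$ shows that the asserted bound on the supremum is false.

### 4.2 The Regularized Estimator

The asserted order is correct for the realized count. In this subsection the pairs $(x_i,\omega_i)$ are i.i.d., and $x_i$ is isotropic with subGaussian norm at most $\kappa$. Given $x_i$, the noise has $\tau$th quantile zero and a density bounded by $\bar f$. It may be heteroscedastic.

Let $\Delta$ minimize $\rho(\omega-Xh)+\pi(h)$, where $\pi$ is a fixed finite convex function. The regularized estimator corresponds to $\pi(h)=n\lambda_nR(\theta^*+h)$. Let $\mathcal U$ be the event that minimizers exist and all have the same fitted vector. For a norm penalty, Lemma A.1 gives $P(\mathcal U)=1$ whenever $x_i$ has a density.

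The idea is to make the noise density larger near zero. Each interpolated sample whose noise is near zero then contributes a fixed factor to a likelihood ratio of mean at most one.

**Theorem 4.2** *There is a constant $C=C(\tau,\kappa)$ such that, for every set $A$ with $0\in A\subseteq\{|h|\le r\}$ and every $t>0$,*

$$P\Big(\mathcal U,\ \Delta\in A,\ \nu>C\big(\bar f\sqrt n\,w(A)+\bar f^2nr^2+t\big)\Big)\le2e^{-t}.$$

**Corollary 4** *Fix any norm $R$ and $M>0$. Outside an event of probability at most $2e^{-t}$, the conditions $\mathcal U$, $\Delta\in\mathcal C$ and $|\Delta|\le M\Psi w(\Omega_R)/\sqrt n$ imply*

$$\nu\le C(1+\bar fM)^2\,\Psi^2w^2(\Omega_R)+Ct.$$

This follows from $w(\mathcal C\cap\{|h|\le r\})\le\Psi r\,w(\Omega_R)$. The conditions on $\Delta$ are the usual conclusions of an error analysis. For the $l_1$ penalty, the bound of Belloni & Chernozhukov (2011) is sharper by a logarithm under their assumptions. Corollary 4 applies to every norm.

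## 5 Conclusions

Under Gaussian design, the intrinsic volumes of the tangent cone give the exact worst-case law of the number of interpolated samples. For polytopes, the same law bounds the face dimension under every convex loss. The supremum over the error set can be polynomially larger. Our exact statements require Gaussian covariates, independent noise and a feasible $\theta^*$. For regularized estimators and subGaussian designs, we obtain a bound only up to constants.

## A Uniqueness and Continuity

**Lemma A.1** *Let $\phi$ and $\pi$ be finite convex functions, with $\phi$ Lipschitz, and let $K$ be closed and convex. For Lebesgue almost every $(X,\omega)$, a minimizer $h$ of $\phi(\omega-Xh)+\pi(h)$ over $K$ with $0\notin\partial\phi(\omega-Xh)$ is the only minimizer.*

*Proof.* By intersecting with balls of integer radius, we may assume that $K$ is compact. The optimal value $\Phi(X,\omega)$ is then Lipschitz, hence differentiable almost everywhere. At such a point, let $h$ be any minimizer. The convex function $\Phi(X,\cdot)$ lies below $\phi(\cdot-Xh)+\pi(h)$ and touches it at $\omega$. Hence $\nabla_\omega\Phi\in\partial\phi(\omega-Xh)$.

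The function $B\mapsto\Phi(X+B,\omega+Bh)$ is maximal at $B=0$, so $\nabla_X\Phi=-(\nabla_\omega\Phi)h^T$. This determines $h$ when $\nabla_\omega\Phi\ne0$. ∎

A *dual vector* for (1) is a vector $a\in\partial\rho(\omega-X\Delta)$ with $X^Ta$ in the normal cone of $K$ at $\Delta$.

**Lemma A.2** *Assume (G), and let $K\ni0$ be closed and convex. The following hold almost surely.*

*(i) A minimizer exists. Either it is unique, or every minimizer interpolates all the samples.*

*(ii) The dual vector $a$ is unique, and sample $i$ is interpolated if and only if $\tau-1<a_i<\tau$.*

*(iii) Let $K_m\ni0$ be a fixed increasing sequence of closed convex subsets of $K$ with dense union. Then $\nu(K_m)=\nu(K)$ for large $m$. If $\nu(K)<n$, the minimizers converge.*

*Proof.* (i) Let $C\subseteq K$ be the recession cone. Almost surely, either $C\cap\ker X=\{0\}$ or $XC=\mathbb R^n$. This is clear if $C$ is a subspace. Otherwise, $XC=\mathbb R^n$ implies $C\cap\ker X\neq\{0\}$, and these two events have the same probability (Götze et al., 2019, Theorem 3.1).

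If $C\cap\ker X=\{0\}$, the sublevel sets are compact. If $XC=\mathbb R^n$, zero loss is attained. Uniqueness follows from Lemma A.1, since $0\in\partial\rho(r)$ only for $r=0$.

(ii) The dual vectors form the subdifferential of the finite convex function $\Phi(\omega)=\inf_{h\in K}\rho(\omega-Xh)$. This is almost surely a singleton. If $a_i\in(\tau-1,\tau)$, the $i$th residual is zero.

Conversely, suppose that the residual is zero and $a_i=c\in\{\tau-1,\tau\}$. By the optimality conditions, $\Delta$ also solves the problem in which $\rho_\tau(r_i)$ is replaced by $cr_i$. The solution set of that problem does not depend on $\omega_i$. By Lemma A.1 it has at most one point for almost all data. So $\omega_i=\langle x_i,\Delta\rangle$ confines $\omega_i$ to one value determined by the other data, which is a null event.

(iii) The value functions $\Phi_m$ converge pointwise to $\Phi$, so their gradients converge to $a$ (Rockafellar, 1970, Theorem 24.5). By (ii), samples interpolated for $K$ are eventually interpolated for $K_m$. If $\nu(K)<n$, the minimizer over $K$ is unique, and by convexity every minimizing sequence converges to it. The other residuals are therefore eventually nonzero. ∎

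We also use the following consequence of (G):

$$\text{almost surely, no point of a fixed $k$-dimensional affine space interpolates more than $k$ samples.}\tag{6}$$

Indeed, given $X$, interpolating $k+1$ specified samples confines their noise to a proper affine subspace.

## B Proof of Theorem 3.1

First let $K$ be polyhedral. We adapt the classical angle decomposition behind (2). Fix a face $F$ of dimension $k<n$, and put $L=L_F$. Let $\Delta^L$ and $a^L$ be the minimizer and dual vector of the regression over $L$. Almost surely they are unique and $a^L\ne0$.

The point $\Delta^L$ interpolates exactly $k$ samples. By (6) it interpolates at most $k$. If it interpolated fewer, the loss would be locally affine along some line in $L$ through $\Delta^L$, contradicting uniqueness.

Define

$$E_F=\{\Delta^L\in\operatorname{ri}F,\ X^Ta^L\in N_F\}.$$

On $E_F$ we have $\Delta=\Delta^L$ and $\nu=k$. Conversely, suppose that $\nu<n$ and that $\Delta$ lies in the relative interior of a face $F$. Then $\Delta$ minimizes the loss over $L_F$ with a positive value, so $\dim F<n$. Its dual vector is also dual for $L_F$, so $E_F$ holds. Up to null sets, $\{\nu=k\}$ is thus the disjoint union of the $E_F$ with $\dim F=k$.

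Rotating the restriction $X|_L$ rotates $\Delta^L$ and fixes $W_k=(\omega,X\Delta^L,|\Delta^L|)$. For $k\geq1$, the direction of $\Delta^L$ is therefore uniform and independent of $W_k$. Given $(X|_L,\omega)$, the vector $X^Ta^L$ is an isotropic Gaussian in $L^\perp$. Write $W=(\omega,X\Delta,|\Delta|)$. For bounded continuous $\psi$, equation (2) now gives

$$E[\psi(W)\mathbb I(\nu=k)]=P(V_K=k)\,E\psi(W_k),\qquad k<n.\tag{7}$$

For a general cone, let $K_m$ be generated by the first $m$ points of a dense sequence in $K$. Lemma A.2(iii) and the continuity of intrinsic volumes carry (7) to the limit. The remaining mass is at $\nu=n$. ∎

## C Proof of Theorem 3.3

**Step 1: Smoothing.** We may assume that $\ell$ is smooth and semialgebraic, with $\nabla\ell(0)\ne0$. To see this, approximate $\ell$ locally uniformly by maxima of finitely many affine functions. Replace each binary maximum by

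$$\tfrac12\big(s+t+\sqrt{(s-t)^2+\epsilon^2}\big),$$

which is convex and increasing in both arguments. Then add a small linear term. Limits of minimizers are minimizers, and $K$ has finitely many faces, all closed. Hence $D\le\liminf D_m$ along the approximation, and Fatou's lemma transfers the bound.

**Step 2: The ridge path.** Write $a(\cdot)=-\nabla\ell(\cdot)$ and $H(\cdot)=\nabla^2\ell(\cdot)\succeq0$. For $\lambda>0$, put

$$h_\lambda=\operatorname*{argmin}_{h\in K}\ \ell(Xh)+\tfrac\lambda2|h|^2,\qquad v_\lambda=X^Ta(Xh_\lambda)-\lambda h_\lambda.$$

Both are continuous in $\lambda$, and $v_\lambda$ is an outer normal of $K$ at $h_\lambda$. There are thus unique faces $F_\lambda\subseteq G_\lambda$ with $h_\lambda\in\operatorname{ri}F_\lambda$ and $v_\lambda\in\operatorname{ri}N_{G_\lambda}$. By continuity,

$$F_\lambda\subseteq F_{\lambda'}\subseteq G_{\lambda'}\subseteq G_\lambda\quad\text{for }\lambda'\text{ near }\lambda.\tag{8}$$

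Let $D_\lambda=\dim F_\lambda$. As $\lambda\to\infty$ we have $h_\lambda\to0$, and $K$ agrees with $T$ near $0$. For large $\lambda$, the vector $\lambda h_\lambda$ is therefore the projection of $X^Ta(Xh_\lambda)$ onto $T$. The vector $X^Ta(Xh_\lambda)$ converges to the isotropic Gaussian $X^Ta(0)$, near which the selected face of $T$ is almost surely constant. So $D_\lambda$ eventually equals a variable $D_\infty$ with the law of $V_T$.

If $h_\lambda=0$ for one $\lambda$, the same holds for all $\lambda$, and $D_\lambda$ is constant.

**Step 3: Crossings.** For faces $F\subsetneq G$, an *$(F,G)$-crossing* is a pair $(h,v)\in(\operatorname{ri}F\setminus\{0\})\times\operatorname{ri}N_G$ that equals $(h_\lambda,v_\lambda)$ for some $\lambda>0$. Set

$$r=|h|,\quad u=h/r,\quad z=Xu,\quad a=a(rz),\quad H=H(rz).$$

The pair is a crossing exactly when

$$Z:=P_{u^\perp}(X^Ta-v)=0\quad\text{and}\quad\lambda:=\frac{\langle z,a\rangle-\langle u,v\rangle}{r}>0.\tag{9}$$

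We view $Z$ as $\mathbb R^{p-1}$-valued by using local orthonormal frames of $u^\perp$. Since $0\in K$, we have $\langle u,v\rangle\ge0$, so $\lambda>0$ forces $a\ne0$.

For $b\perp u$, adding $ab^T$ to $X$ fixes $z$ and changes $Z$ by $|a|^2b$. Hence the triples $(h,v,X)$ satisfying (9) form a manifold of dimension $np+1-(\dim G-\dim F)$. Apply Sard's theorem to its projection onto $X$. Almost surely, every crossing has $\dim G=\dim F+1$ and an invertible derivative $D_{(h,v)}Z$.

Such crossings are isolated points in a fiber of a fixed semialgebraic set. These fibers have a uniformly bounded number of connected components (Bochnak et al., 1998, Section 9.3). The number of crossings is therefore almost surely bounded by a deterministic constant.

By (8), $F_\lambda$ is constant between crossings. In particular, $D_\lambda$ has a final value $D_{0}$ as $\lambda\downarrow0$. The limit points of $h_\lambda$ minimize $\ell(Xh)$ over $K$, so $D\le D_0$.

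**Step 4: The direction of a crossing.** Fix $k\ge1$ and a crossing with $\dim F=k-1$ and $\dim G=k$. Put $L=L_G$, and let $\eta=\eta_{F,G}\in L$ be the outer unit normal of $G$ along $F$. Define

$$Q=P_L(X^THX+\lambda I)|_L\succ0,\qquad J=\det(Q)\,\langle Q^{-1}P_Lu,\eta\rangle.$$

Differentiating (9) at the crossing gives

$$D_{(h,v)}Z[\dot h,\dot v]=-P_{u^\perp}\big((X^THX+\lambda I)\dot h+\dot v\big),\qquad \dot h\in L_F,\ \dot v\in L^\perp.$$

Its absolute determinant equals that of the map $(\dot h,\dot v,t)\mapsto(X^THX+\lambda I)\dot h+\dot v+tu$ into $\mathbb R^p$. This map is the identity on $L^\perp$. Its remaining diagonal block is $(\dot h,t)\mapsto Q(\dot h+tQ^{-1}P_Lu)$. Thus

$$|\det D_{(h,v)}Z|=|J|.\tag{10}$$

Let $h^G_\lambda$ minimize the ridge objective over the affine hull of $G$. At the crossing it equals $h$, and its derivative in $\lambda$ is $-rQ^{-1}P_Lu$. The vector $X^Ta(Xh^G_\lambda)-\lambda h^G_\lambda$ lies in $L^\perp$, so it stays in $\operatorname{ri}N_G$ for nearby $\lambda$.

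On the side of the crossing where $h^G_\lambda\in\operatorname{ri}G$, the optimality conditions give $h_\lambda=h_\lambda^G$. On the other side, $h_\lambda\notin\operatorname{ri}G$, so $F_\lambda=F$ by (8). As $\lambda$ decreases, the dimension therefore falls from $k$ to $k-1$ if $J>0$, and rises from $k-1$ to $k$ if $J<0$.

Let $S_{F,G}$ be the sum of $\operatorname{sign}J$ over all $(F,G)$-crossings. We have shown that

$$\mathbb I(D_\infty\ge k)-\mathbb I(D_0\ge k)=\sum_{\dim F=k-1}\ \sum_{G\supset F,\ \dim G=k}S_{F,G}.\tag{11}$$

**Step 5: The expected signed count.** Fix $(h,v)$. Given $z$, the vector $P_{u^\perp}X^Ta$ is $N(0,|a|^2I_{p-1})$. The conditional density of $Z$ at zero is thus

$$\gamma_z(v)=(2\pi|a|^2)^{-(p-1)/2}\exp\Big(-\frac{|v|^2-\langle u,v\rangle^2}{2|a|^2}\Big).$$

Apply the area and coarea formulas to the two projections of the manifold in Step 3, onto $X$ and onto $(h,v)$. With (10), this gives the Kac–Rice identity (see Azaïs & Wschebor, 2009, Chapter 6)

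$$ES_{F,G}=\int_F\int_{N_G}E_z\big[\mathbb I(\lambda>0)\,\gamma_z(v)\,E(J\mid z,Z=0)\big]\,dv\,dh.\tag{12}$$

Integration over a single point means evaluation. The identity is applied separately to the crossings with $J>0$ and with $J<0$. Both counts are bounded, so (12) converges absolutely.

Suppose $P_Lu\ne0$, and let $L_0=L\cap u^\perp$. Let $U$ be the reflection equal to $-I$ on $L_0$ and to $I$ on $L_0^\perp$. It fixes $u$, $P_Lu$ and $v$. Hence $X\mapsto XU$ preserves the conditional law of $X$ given $z$ and $Z=0$.

This map sends $Q$ to $UQU$, so it reflects the vector $\det(Q)Q^{-1}P_Lu$. The average of that vector and its reflection is its component along $P_Lu$. By the cofactor formula, this component is $\det(Q_0)P_Lu$, where $Q_0$ is the compression of $Q$ to $L_0$.

For $b\in L_0$, the condition $Z=0$ says that $\langle Xb,a\rangle=\langle b,v\rangle=0$. Conditionally, $X|_{L_0}$ is therefore a matrix $Y$ whose $k-1$ columns are independent standard Gaussians in $a^\perp$. We obtain

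$$E(J\mid z,Z=0)=\langle u,\eta\rangle\,E_Y\det(\lambda I_{k-1}+Y^THY).$$

This also holds when $P_Lu=0$, since both sides then vanish. An empty determinant equals one. Consequently,

$$ES_{F,G}=\int_F\langle u,\eta_{F,G}\rangle\int_{N_G}f_h(v)\,dv\,dh,\tag{13}$$

where, for all $v\in N_F$,

$$f_h(v)=E_{z,Y}\big[\mathbb I(\lambda>0)\,\gamma_z(v)\det(\lambda I_{k-1}+Y^THY)\big]\ge0.$$

The function $f_h$ does not depend on $G$.

**Step 6: The sign of the flux.** Fix $F$ and $h\in\operatorname{ri}F\setminus\{0\}$, and put $\bar u=P_{L_F^\perp}u$. The cones $N_G$ in the inner sum of (11) are exactly the facets of $N_F$. Their *inner* unit normals in $L_F^\perp$ are the $\eta_{F,G}$, and $\langle u,\eta_{F,G}\rangle=\langle\bar u,\eta_{F,G}\rangle$. If $\bar u=0$, all these coefficients vanish. Assume $\bar u\ne0$.

For $v\in N_F$, let $s=\langle u,v\rangle=\langle\bar u,v\rangle\ge0$. Replacing $v$ by $v+t\bar u$ with $t\ge0$ decreases $\lambda$. It also increases $|v|^2-\langle u,v\rangle^2$ by

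$$(1-|\bar u|^2)(2ts+t^2|\bar u|^2)\ge0.$$

Since $H\succeq0$, each factor in the definition of $f_h$ can only decrease. So $f_h$ is nonincreasing in the direction $\bar u$ on $N_F$.

Every line with direction $\bar u$ that meets $N_F$ has an entry point, because $\langle\bar u,v\rangle\ge0$ on $N_F$. Project the facets along $\bar u$. For almost every $h$, the integrals with nonzero coefficient are finite, and

$$\sum_G\langle\bar u,\eta_{F,G}\rangle\int_{N_G}f_h=|\bar u|\int_{P_{\bar u^\perp}N_F}\big[f_h(\text{entry point})-f_h(\text{exit point})\big]\ge0.$$

The exit term is zero for a line that never leaves $N_F$. By (13), the right side of (11) has nonnegative expectation. Hence

$$P(D\ge k)\le P(D_0\ge k)\le P(D_\infty\ge k)=P(V_T\ge k).\qquad∎$$

## D Proofs of Theorem 3.2 and Corollaries 1–3

*Theorem 3.2.* If $K$ is a polytope, condition on $\omega$ and apply Theorem 3.3 to $\ell=\rho(\omega-\cdot)$. By (6) and Lemma A.2(i), $\nu\le D$ almost surely. This proves (5) for polytopes.

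In general, let $K_m$ be the convex hull of $0$ and the first $m$ points of a dense sequence in $K$. The cones generated by $K_m$ converge to $T$, and $\nu(K_m)\to\nu(K)$ by Lemma A.2(iii). So (5) passes to the limit.

Finally, replacing $\omega$ by $\omega/m$ has the same effect on $\nu$ as replacing $K$ by $mK$. These sets increase to a dense subset of $T$. Lemma A.2(iii) and Theorem 3.1 give the limit law. ∎

*Corollary 1.* Summing (5) over $k$ bounds the mean. The right side of (3) is the generating function of twice a Poisson$(\delta/2)$ variable. The Bernstein form of the Poisson Chernoff bound gives the tail. ∎

*Corollary 2.* For standard normal $g_1$, we have $E(|g_1|-t)_+^2\le e^{-t^2/2}$. Thus (4) gives $\delta\le s(1+t^2)+pe^{-t^2/2}$. Take $t^2=2\log(p/s)$. For the support size, use Theorem 3.3 and the fact that a point on a $d$-dimensional face of the $l_1$ ball has at most $d+1$ nonzero entries. ∎

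*Corollary 3.* Gaussian concentration gives $E(\chi_l-\sqrt l-x)_+^2\le2e^{-x^2/2}$ for $x\geq 0$. With $t=\sqrt l+\sqrt{2\log(N/s)}$, inequality (4) yields $\delta\le s(l+t^2)+2s$. Now use $t^2\le2l+4\log(N/s)$. ∎

## E Proof of Theorem 4.1

(a) Put $\delta=\delta(T)$. The claim is trivial unless $0<\delta<m\le n$. By Theorem 3.1, the cone $T$ can interpolate $m$ specified samples with probability $P(V_T\ge m)$. Inequality (3) with $t^2=m/\delta$ bounds this by $(e\delta/m)^{m/2}$. There are at most $(en/m)^m$ choices of samples.

(b) Let $h_0=-\sigma s^{-1/2}\operatorname{sign}(\theta^*)$, so that $\|\theta^*+h_0\|_1=\|\theta^*\|_1-\sigma\sqrt s$. The residuals $\xi=\omega-Xh_0$ are i.i.d. $N(0,2\sigma^2)$. They are independent of the columns of $X$ outside the support of $\theta^*$.

Take $c\le1/4$, so that $m\le n/4$, and assume $m\ge1$. Choose $q$ with $P(|\xi_1|\le q)=2m/n$. Then $q\le C\sigma m/n$ for an absolute constant $C$. By the Chernoff bound, with probability at least $1-e^{-m/4}$, the set $I$ of the $m$ residuals smallest in magnitude satisfies $|\xi_I|\le C\sigma m^{3/2}/n$.

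We use the $l_1$ quotient property (Foucart & Rauhut, 2013, Theorem 11.19). For a standard Gaussian $m\times N$ matrix with $N\ge2m$, with probability at least $1-e^{-m/100}$, every $b\in\mathbb R^m$ has a preimage of $l_1$ norm at most $34|b|/\sqrt{\log(eN/m)}$.

Apply this to the rows in $I$ and the $p-s\ge p/2$ columns outside the support. We obtain $h_1$ with $X_Ih_1=\xi_I$ and

$$\|h_1\|_1\le\frac{34C\sigma m^{3/2}}{n\sqrt{\log(p/n)}}\le34Cc^{3/2}\sigma\sqrt s.$$

For small $c$, the point $h_0+h_1$ lies in $K$ and interpolates every sample in $I$. ∎

## F Proof of Theorem 4.2

The change of measure below is in the spirit of likelihood ratios for stopping sets (Zuyev, 1999).

Condition on $X$, and let $F_i$ be the distribution function of $\omega_i$. Let $\Gamma$ be the increasing piecewise linear bijection of $[0,1]$ with slope $3/2$ on $[\tau/2,(1+\tau)/2]$ and slope $1/2$ elsewhere. Then $\Gamma(\tau)=\tau$. Under $P'$, let the $\omega_i$ be independent with distribution functions $\Gamma\circ F_i$.

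On $\mathcal U$, put $\mu=X\Delta$ and $\sigma_i=\operatorname{sign}(\omega_i-\mu_i)$. Suppose we move the non-interpolated $\omega_i$ without changing their signs $\sigma_i$. For fitted vectors near $\mu$, the objective changes by a constant. By convexity, $\mu$ remains the unique fitted vector.

Now fix the sign vector and the values of the interpolated $\omega_i$. The compatible values of the other coordinates form a union of orthants $\{\sigma_i(\omega_i-\mu_i)>0\}$, on each of which the fitted vector is $\mu$. Any two such orthants intersect, so there is at most one.

Integrate over this orthant first and sum over the sign vectors. With $q_i=F_i(\mu_i)$, this gives

$$1\ge P'(\mathcal U)=E\Big[\mathbb I_{\mathcal U}\prod_i\Lambda_i\Big],\qquad\Lambda_i=\begin{cases}\Gamma'(q_i),&\sigma_i=0,\\ \Gamma(q_i)/q_i,&\sigma_i=-1,\\ (1-\Gamma(q_i))/(1-q_i),&\sigma_i=1.\end{cases}\tag{14}$$

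Put $b_i=q_i-\tau$, $\alpha=1/(2\tau(1-\tau))$ and $a_i=\tau-\mathbb I(\sigma_i=-1)$. We always have $\Lambda_i\in[1/2,3/2]$, and $\Gamma(\tau+b)=\tau+3b/2$ for $b$ near zero. Taylor's formula therefore gives a constant $c_\tau$ such that

$$\log\Lambda_i\ge\begin{cases}\log(3/2)-c_\tau b_i^2,&\sigma_i=0,\\-\alpha a_ib_i-c_\tau b_i^2,&\sigma_i\ne0.\end{cases}$$

Let $\epsilon_i=\tau-\mathbb I(\omega_i\le0)$. A nonzero $b_i$ has the sign of $\mu_i$. Hence $a_ib_i\le\epsilon_ib_i$ when $\sigma_i\ne0$, and $\epsilon_ib_i\ge0$ when $\sigma_i=0$. By (14) and Markov's inequality, outside an event of probability at most $e^{-t}$, we have on $\mathcal U$

$$\nu\log(3/2)\le t+\sum_i\psi_i(\Delta),\qquad\psi_i(h)=\alpha\epsilon_ib_i(h)+c_\tau b_i(h)^2,\tag{15}$$

where $b_i(h)=F_i(\langle x_i,h\rangle)-\tau$.

Now remove the conditioning on $X$. Each $\psi_i(h)$ is bounded by a constant. It is a $C\bar f$-Lipschitz function of $\langle x_i,h\rangle$ that vanishes at zero. Since $E(\epsilon_i\mid x_i)=0$, isotropy gives

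$$E\psi_i(h)+E\psi_i(h)^2\le C\bar f^2r^2\quad\text{for }h\in A.$$

Let $\zeta_i$ be independent random signs. Symmetrization, contraction and the majorizing measure theorem (Talagrand, 2014) give

$$E\sup_{h\in A}\sum_i\big(\psi_i(h)-E\psi_i(h)\big)\le C\bar f\,E\sup_{h\in A}\Big\langle\sum_i\zeta_ix_i,h\Big\rangle\le C\bar f\sqrt n\,w(A).$$

By Bousquet's inequality for bounded empirical processes (Boucheron et al., 2013, Theorem 12.5), with probability at least $1-e^{-t}$,

$$\sup_{h\in A}\sum_i\psi_i(h)\le C\big(\bar f\sqrt n\,w(A)+\bar f^2nr^2+t\big).$$

Combining this with (15) proves the theorem. ∎
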